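# The worm process for the Ising model relaxes in $O(mn)$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case order of the relaxation time of the worm process for the zero-field ferromagnetic Ising model. On every connected graph with $n$ vertices and $m$ edges it is $O(n\min\{m,\,n\coth\beta\})$, with no dependence on the maximum degree. The bound $O(mn)$ is optimal if the temperature may vary, and the bound $O(n^2)$ is optimal at each fixed temperature. From the empty configuration the process mixes in $O(mn^2)$ steps at all temperatures, which is optimal in $L^2$ distance. At fixed temperature it mixes in $O(n^3)$ steps on every graph from a simple random initial state.

## 1 Introduction

Let $G=(V,E)$ be a finite graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. At inverse temperature $\beta>0$, the zero-field ferromagnetic Ising model on $G$ is the measure
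$$
\mathbb P_\beta(\sigma)\propto\exp\Big(\beta\sum_{uv\in E}\sigma_u\sigma_v\Big),\qquad\sigma\in\{-1,+1\}^V .
$$
Its susceptibility is $\chi=n^{-1}\sum_{u,v}\mathbb E_\beta(\sigma_u\sigma_v)$. Such quantities are usually estimated by running a reversible Markov chain, whose efficiency is governed by its relaxation time $t_{\rm rel}$, the inverse of the absolute spectral gap.

Few chains are known to be efficient on all graphs and at all temperatures. The first was the subgraph process of Jerrum and Sinclair [13]. Guo and Jerrum [11] later gave polynomial bounds for the random-cluster Glauber process and the Swendsen–Wang process. Recently, Feng, Guo and Zhang [7] reduced the mixing time bound for the random-cluster process to $O(mn\log m)$, and deduced a sampler running in time $\widetilde O(n^2)$ at fixed temperature. Their proof relies on the monotonicity of that process.

The worm process of Prokof'ev and Svistunov [17] moves a pair of defects through the graphs of the high temperature expansion. It performs very well in simulations [6], but no comparable monotonicity is known for it. Its rapid mixing was established by Collevecchio, Garoni, Hyndman and Tokarev.

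**Theorem 1.1** ([5]). *On every finite connected graph, and for every $\beta>0$, the worm process satisfies $t_{\rm rel}\le4\Delta mn^4$. Its mixing time is $O(\Delta m^2n^4)$ from the empty configuration, and $O(\Delta m^2n^4\log(2\coth\beta))$ from an arbitrary one.*

The proof uses canonical paths. It was extended in [18] to weighted graphs arising in quantum error correction.

For the analogous chains on matchings, canonical paths have lately been refined in several ways. Chen, Vigoda and Yang [4] compare a near-perfect matching with a perfect one by switching only the augmenting path. Chen, Guo, Vigoda and Yang [3] remove the path-length factor for cycles by randomizing the starting point. Liu and Meng [15] bound a variance by conditioning on the union of two independent samples. We use all three devices. On their own, however, they leave a factor of $\Delta$, because a worm crosses a prescribed edge with probability of order $1/\Delta$.

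Here we remove the dependence on the degree and obtain bounds of the optimal order. We show that $t_{\rm rel}=O(mn)$ at all temperatures, and that $t_{\rm rel}=O(n^2)$ at each fixed temperature. On dense graphs at fixed temperature, this replaces the $n^7$ of Theorem 1.1 by $n^2$.

The difficulty lies in cycles passing through vertices of high degree. We study them inside a cluster of the double random current [1, 9], and distinguish two cases.

- If the high degrees are due to edges leaving the cluster, each such edge offers a separate position for the tail of the worm. The resulting routes do not congest one another.
- If they are due to edges within the cluster, then with high probability the cluster has shortcuts.

The second case uses the elementary fact that degrees along a shortest path have a small sum. The same fact underlies the $O(n^2)$ hitting time of the Metropolis walk [16].

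### 1.1 Outline

Notation is fixed in Section 1.2, and the results are stated in Section 1.3. Section 2 defines the worm process and its stationary distribution, and collects the identities we need. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 applies the upper bounds to the estimation of the susceptibility.

### 1.2 Preliminaries

Throughout, $G$ is simple and connected, $m\ge1$, and $x=\tanh\beta\in(0,1)$. We identify $A\subseteq E$ with the spanning subgraph $(V,A)$. We write $d_A(v)$ for the degree of $v$ in $A$, and $d(v)=d_E(v)$. The empty edge set is $\mathbf 0$. The set of odd-degree vertices of $A$ is $\partial A$, so that $\partial(A\triangle B)=\partial A\triangle\partial B$.

For $u,v\in V$ and $\Gamma\subseteq E$, let
$$
\mathcal C_{uv}(\Gamma)=\{A\subseteq\Gamma:\partial A=\{u\}\triangle\{v\}\},\qquad \mathcal C_{uv}=\mathcal C_{uv}(E).
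$$
We allow $u=v$, in which case these are the sets $\mathcal C_0(\Gamma)$ and $\mathcal C_0$ of even subgraphs. The set $\mathcal C_{uv}(\Gamma)$ is nonempty precisely when $u$ and $v$ are connected in $\Gamma$. In that case, if $\mathcal T$ is a maximal spanning forest of $\Gamma$, then $A\mapsto A\setminus\mathcal T$ is a bijection from $\mathcal C_{uv}(\Gamma)$ to the subsets of $\Gamma\setminus\mathcal T$.

Paths are self-avoiding, and may consist of one vertex. For a path $\gamma$ we put $d(\gamma)=\sum_{v\in\gamma}d(v)$. A *geodesic* of $\Gamma$ is a shortest path in $\Gamma$ between its endpoints. Components are regarded as vertex sets. No vertex is adjacent in $\Gamma$ to more than three vertices of a geodesic. Hence a geodesic $\gamma$ in the component $K$ satisfies
$$
\sum_{v\in\gamma}d_\Gamma(v)\le3|K|. \tag{1.1}
$$

Finally, $\xi$ and $\zeta$ denote random subsets of $E$ that contain each edge independently, with probability $x$ and $x^2$ respectively.

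### 1.3 Statement of main results

Let $P$ and $\pi$ be the transition matrix and stationary distribution of the worm process. For an initial distribution or state $\nu$, let $t_{\rm mix}(\nu,\delta)$ be the first time $t$ at which $\nu P^t$ is within total variation distance $\delta$ of $\pi$. Let $t_{\rm mix}(\delta)$ be its maximum over $\nu$. Using the larger distance $\|\nu P^t/\pi-1\|_{L^2(\pi)}$ instead defines $t_2(\nu,\delta)$ and $t_2(\delta)$.

Besides $\mathbf 0$, we consider the following *tree start* $\nu_{\mathcal T}$, which can be generated in time $O(m)$. Fix a spanning tree $\mathcal T$ of $G$. Occupy each edge outside $\mathcal T$ independently with probability $x/(1+x)$. Then add the unique subset of $\mathcal T$ that makes all degrees even.

**Theorem 1.2.** *For a finite connected graph and $\beta>0$, set*
$$
T=2600\,n\,\min\{m,\;n/x\}.
$$
*The worm process (2.7) satisfies $t_{\rm rel}\le T$. Moreover, for every $\delta\in(0,1)$,*
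$$
\begin{aligned}
t_{\rm mix}(\mathbf 0,\delta)&\le\big\lceil 3900\,m\,n^2+T\log\delta^{-1}\big\rceil,\\
t_{\rm mix}(\nu_{\mathcal T},\delta)&\le\big\lceil T\,\big(n\log(2/x)+\log\delta^{-1}\big)\big\rceil,\\
t_{\rm mix}(\delta)&\le\big\lceil T\,\big(m\log(2/x)+\log\delta^{-1}\big)\big\rceil,
\end{aligned}
$$
*and the same three bounds hold for $t_2$.*

Neither term in the definition of $T$ can be lowered in order.

**Theorem 1.3.** *There are absolute constants $c,C>0$ with the following properties.*

1. *For every $x\in(0,1)$ and $n\ge C/x$, some connected graph with $n$ vertices and $\Delta\le C/x$ has $t_{\rm rel}\ge c\,(1-x)\,n^2/x$.*
2. *If $2Cn\le m\le n^2/10$, then $t_{\rm rel}\ge c\,mn$ for some $x\in(0,1)$ and some connected graph with $n$ vertices and at most $m$ edges.*
3. *In the same range, $t_2(\mathbf 0,1/2)\ge c\,mn^2$ for some $x\in(0,1)$ and some connected graph with $n$ vertices and $m$ edges.*

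We do not determine the worst-case order of the mixing time in total variation, which may be smaller than that of $t_2$.

## 2 The PS measure and the worm process

### 2.1 High temperature expansions

For a finite graph $(U,F)$, a set $W\subseteq U$ and $t\in[0,1]$, expanding the product over edges gives
$$
\sum_{A\subseteq F:\ \partial A=W}t^{|A|}=2^{-|U|}\sum_{\sigma\in\{\pm1\}^U}\ \prod_{v\in W}\sigma_v\prod_{yz\in F}(1+t\sigma_y\sigma_z).
$$
When $W=\emptyset$, every term on the right is nonnegative. Retaining only $\sigma\equiv1$, we find
$$
\sum_{A\subseteq F:\ \partial A=\emptyset}t^{|A|}\ge2^{-|U|}(1+t)^{|F|}. \tag{2.1}
$$

Let $Z=\sum_{A\in\mathcal C_0}x^{|A|}$. Define a measure on $2^E$ by $w(A)=x^{|A|}/Z$, and let $\mu$ be its restriction to $\mathcal C_0$, which is a probability measure. The expansion also yields the familiar identity
$$
w(\mathcal C_{uv})=\mathbb E_\beta(\sigma_u\sigma_v)\le1. \tag{2.2}
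$$

We shall add random edges to a configuration in two ways. First, for $A\subseteq\Gamma$,
$$
w(A)\,\mathbb P(A\cup\xi=\Gamma)=Z^{-1}x^{|\Gamma|}(1-x)^{m-|\Gamma|}=:\rho_1(\Gamma). \tag{2.3}
$$
This is the Grimmett–Janson coupling with the random-cluster model [10].

Second, let $A,B\subseteq\Gamma$ and $H=A\triangle B$. Since $2|A\cup B|=|A|+|B|+|H|$,
$$
w(A)w(B)\,\mathbb P(A\cup B\cup\zeta=\Gamma)=Z^{-2}x^{2|\Gamma|-|H|}(1-x^2)^{m-|\Gamma|}=:\rho_2(\Gamma,H). \tag{2.4}
$$
Here $\Gamma$ is the trace of a double random current, and (2.4) is a form of the switching lemma [1, 9]; see also [12]. Put $\rho_2(\Gamma)=\sum_{H\in\mathcal C_0(\Gamma)}\rho_2(\Gamma,H)$. Substituting $B=A\triangle H$ shows that, for any function $\Phi$,
$$
\sum_\Gamma\rho_2(\Gamma)\sum_{A\in\mathcal C_{uv}(\Gamma)}\Phi(A,\Gamma)=\sum_{A,B\in\mathcal C_{uv}}w(A)w(B)\,\mathbb E\,\Phi(A,A\cup B\cup\zeta). \tag{2.5}
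$$

### 2.2 Prokof'ev–Svistunov measure

Let $\mathcal C_2=\bigcup_{u\ne v}\mathcal C_{uv}$ and $\mathcal W=\mathcal C_0\cup\mathcal C_2$. The Prokof'ev–Svistunov (PS) measure on $\mathcal W$ is $\pi(A)=\psi(A)w(A)/(n\chi)$, where $\psi=n$ on $\mathcal C_0$ and $\psi=2$ on $\mathcal C_2$. Thus $\pi(\mathcal C_0)=1/\chi$ and $\pi(\cdot\mid\mathcal C_0)=\mu$. As $\psi(A)$ counts the ordered pairs $(u,v)$ with $A\in\mathcal C_{uv}$, we have
$$
n\chi\,\mathbb E_\pi g=\sum_{u,v\in V}\ \sum_{A\in\mathcal C_{uv}}w(A)g(A). \tag{2.6}
$$

**Lemma 2.1.** *Let $A\sim\mu$ be independent of $\xi$. Then $\mathbb E_\beta(\sigma_u\sigma_v)$ is the probability that $u$ and $v$ are connected in $A\cup\xi$. Moreover, $\chi\le\min\{n,\,1+2xm\}$.*

*Proof.* By (2.3), $w(\mathcal C_{uv})=\sum_\Gamma\rho_1(\Gamma)|\mathcal C_{uv}(\Gamma)|$, while $A\cup\xi$ equals $\Gamma$ with probability $\rho_1(\Gamma)|\mathcal C_0(\Gamma)|$. The two cardinalities agree if $u$ and $v$ are connected in $\Gamma$, and the first vanishes otherwise. This proves the first claim.

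Every component of $A\cup\xi$ has at most $1+|A|+|\xi|$ vertices. Deleting the edge $yz$ shows that $\mu(yz\in A)\le x\,w(\mathcal C_{yz})\le x$. Hence $\chi\le1+2xm$. The bound $\chi\le n$ follows from (2.2). ∎

### 2.3 Worm process

We use the lazy Metropolis chain of [5]. For $e=uv\in E$, it is given by
$$
P(A,A\triangle e)=
\begin{cases}
x^{\mathbf 1(e\notin A)}\dfrac1{2n}\Big(\dfrac1{d(u)}+\dfrac1{d(v)}\Big),&A\in\mathcal C_0,\\[2mm]
x^{\mathbf 1(e\notin A)}\dfrac14\Big(\dfrac1{d(u)}+\dfrac1{d(v)}\Big),&A\triangle e\in\mathcal C_0,\\[2mm]
\dfrac1{4d(u)}\min\Big\{1,\dfrac{d(u)}{d(v)}x^{\mathbf 1(e\notin A)-\mathbf 1(e\in A)}\Big\},&A,\,A\triangle e\in\mathcal C_2,\ u\in\partial A.
\end{cases} \tag{2.7}
$$
There are no other moves. The chain is lazy and reversible with respect to $\pi$. So $t_{\rm rel}$ is the supremum of $\operatorname{var}_\pi f/\mathcal E(f)$ over nonconstant $f$ [14], where
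$$
\mathcal E(f)=\frac12\sum_{A,A'}\pi(A)P(A,A')\,(f(A)-f(A'))^2 .
$$

We think of $A\in\mathcal C_{uz}$ as a worm with tail $u$ and head $z$. Write $\nabla_ef(A)=f(A)-f(A\triangle e)$ and $\ell_{yz}=d(y)+d(z)$, and define
$$
\eta_f(A,z)=\sum_{e\in A:\ e\ni z}\frac{(\nabla_ef(A))^2}{\ell_e}.
$$
Our estimates are expressed through the two sums
$$
\mathcal D_1=\sum_{u,z\in V}\sum_{A\in\mathcal C_{uz}}w(A)\,\eta_f(A,z),\qquad
\mathcal D_0=\sum_{A\in\mathcal C_0}w(A)\sum_{r\in V}\ \sum_{y:\ ry\in E\setminus A}\frac{x}{d(r)}(\nabla_{ry}f(A))^2 .
$$

**Lemma 2.2.** *For every $f:\mathcal W\to\mathbb R$, both $\mathcal D_0$ and $\mathcal D_1$ are at most $2n\chi\,\mathcal E(f)$.*

*Proof.* In $2n\chi\,\mathcal E(f)$, the unordered transition $\{A,A'\}$ has coefficient $2\psi(A)w(A)P(A,A')$. Consider $A'=A\setminus e$, where $e=yz\in A$.

If both states lie in $\mathcal C_2$, this coefficient is at least $w(A)/\max\{d(y),d(z)\}$. The transition does not occur in $\mathcal D_0$. It occurs once in $\mathcal D_1$, with coefficient $w(A)/\ell_e$.

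If one state lies in $\mathcal C_0$, the coefficient is $w(A)(1/d(y)+1/d(z))$. Its coefficient in $\mathcal D_1$ is $2w(A)/\ell_e$, which is smaller. Its coefficient in $\mathcal D_0$ is $w(A)(1/d(y)+1/d(z))$ if $A'\in\mathcal C_0$, and zero otherwise. ∎

## 3 Proof of the upper bounds

The proof rests on two lemmas. The first reduces the problem to even subgraphs.

**Lemma 3.1.** *Every $f:\mathcal W\to\mathbb R$ satisfies*
$$
\mathbb E_\pi(f-\mathbb E_\mu f)^2\le16\,mn\,\mathcal E(f)+2\operatorname{var}_\mu f, \tag{3.1}
$$
$$
\mathbb E_\pi(f-\mathbb E_\mu f)^2\le\frac{80\,n^2}{x}\,\mathcal E(f)+\frac{2n}{\chi}\operatorname{var}_\mu f. \tag{3.2}
$$

The second is the main step.

**Lemma 3.2.** *Every $f:\mathcal W\to\mathbb R$ satisfies*
$$
\operatorname{var}_\mu f\le\min\{8\Delta,\ 624/x\}\;n\chi\,\mathcal E(f).
$$

We first deduce the theorem from them.

*Proof of Theorem 1.2.* By (3.2) and Lemma 3.2, $\mathbb E_\pi(f-\mathbb E_\mu f)^2\le1328\,n^2x^{-1}\mathcal E(f)$. On the other hand, Lemma 2.1 gives
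$$
\chi\min\{8\Delta,624/x\}\le8\Delta+1248\,m\le1256\,m,
$$
so (3.1) bounds the same quantity by $2528\,mn\,\mathcal E(f)$. Therefore
$$
\operatorname{var}_\pi f\le\mathbb E_\pi(f-\mathbb E_\mu f)^2\le T\,\mathcal E(f), \tag{3.3}
$$
and $t_{\rm rel}\le T$.

It follows that $\|\nu P^t/\pi-1\|_{L^2(\pi)}\le e^{-t/T}\|\nu/\pi\|_\infty^{1/2}$, and so
$$
t_{\rm mix}(\nu,\delta)\le t_2(\nu,\delta)\le\Big\lceil T\Big(\tfrac12\log\|\nu/\pi\|_\infty+\log\delta^{-1}\Big)\Big\rceil .
$$
It remains to bound $\|\nu/\pi\|_\infty$ for the three starts. Discarding the factors of $x$ on a spanning tree gives $Z\le(1+x)^{m-n+1}$.

- For the empty state, Lemma 2.1 gives $1/\pi(\mathbf 0)=\chi Z\le e^{3xm}$. Also $\frac32xm\,T\le3900\,mn^2$.
- For the tree start, $\nu_{\mathcal T}(A)=x^{|A\setminus\mathcal T|}(1+x)^{-(m-n+1)}$ on $\mathcal C_0$. Hence $\nu_{\mathcal T}/\pi\le\chi\,x^{-(n-1)}\le(2/x)^n$.
- For any state $A$, we have $1/\pi(A)\le n^2\,2^{m-n}x^{-m}\le2\,(2/x)^m\le(2/x)^{2m}$. ∎

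### 3.1 Closing the worm

Let $A\in\mathcal C_{uv}$, and let $\gamma$ be a path from $v$ to $u$. For a vertex $z$ of $\gamma$, let $\gamma_z$ be the segment from $v$ to $z$, so that $A\triangle\gamma_z\in\mathcal C_{uz}$. For each edge $yz$ of $\gamma$, the states $A\triangle\gamma_y$ and $A\triangle\gamma_z$ differ exactly in that edge, so one of them contains it. Since $\sum_{e\in\gamma}\ell_e\le2d(\gamma)$, the Cauchy–Schwarz inequality gives
$$
(f(A)-f(A\triangle\gamma))^2\le2\,d(\gamma)\sum_{z\in\gamma}\eta_f(A\triangle\gamma_z,z). \tag{3.4}
$$

*Proof of Lemma 3.1.* We may assume that $\mathbb E_\mu f=0$. Both parts use
$$
f(A)^2\le2(f(A)-f(A\triangle\gamma))^2+2f(A\triangle\gamma)^2, \tag{3.5}
$$
with different choices of $\gamma$.

To prove (3.1), fix $u,v$. For each $H\in\mathcal C_{uv}$, choose a path $\gamma(H)\subseteq H$ from $v$ to $u$. Given $(A,B)\in\mathcal C_{uv}\times\mathcal C_0$, take $\gamma=\gamma(A\triangle B)$. Switching a segment of $\gamma$ in both $A$ and $B$ preserves $w(A)w(B)$. It also preserves $A\triangle B$, and hence $\gamma$. So for each $z$, the map
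$$
(A,B)\mapsto(A\triangle\gamma_z,\,B\triangle\gamma_z)\in\mathcal C_{uz}\times\mathcal C_{vz}
$$
is a weight-preserving injection on the pairs with $z\in\gamma$.

Multiply (3.5) by $w(A)w(B)$ and sum over $A$ and $B$. Using (3.4), (2.2) and $d(\gamma)\le2m$, we get
$$
\sum_{A\in\mathcal C_{uv}}w(A)f(A)^2\le8m\sum_z\sum_{A\in\mathcal C_{uz}}w(A)\eta_f(A,z)+2\,w(\mathcal C_{uv})\operatorname{var}_\mu f .
$$
Summing over $u,v$ and using (2.6) gives $n\chi\,\mathbb E_\pi f^2\le8mn\,\mathcal D_1+2n\chi\operatorname{var}_\mu f$. Lemma 2.2 now yields (3.1).

To prove (3.2), let $R(\Gamma)$ be the maximum of $d(\gamma)$ over the geodesics of $\Gamma$. For any $A$, (1.1) implies
$$
R(A\cup\xi)\le\frac{6n}x+\sum_{v\in V}d(v)\,\mathbf 1\big(d_\xi(v)<xd(v)/2\big).
$$
By Chebyshev's inequality, the event in the indicator has probability at most $4/(xd(v))$. Hence $\mathbb E\,R(A\cup\xi)\le10n/x$.

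Suppose $u$ and $v$ are connected in $\Gamma$, and choose a geodesic $\gamma$ of $\Gamma$ from $v$ to $u$. Each map $A\mapsto A\triangle\gamma_z$ is a bijection from $\mathcal C_{uv}(\Gamma)$ to $\mathcal C_{uz}(\Gamma)$. So (3.4) and (3.5) give
$$
\sum_{A\in\mathcal C_{uv}(\Gamma)}f(A)^2\le4R(\Gamma)\sum_z\sum_{A\in\mathcal C_{uz}(\Gamma)}\eta_f(A,z)+2\sum_{A\in\mathcal C_0(\Gamma)}f(A)^2 .
$$
This holds trivially if $u$ and $v$ are not connected. Multiply by $\rho_1(\Gamma)$ and sum over $\Gamma,u,v$, using (2.3). The result is
$$
n\chi\,\mathbb E_\pi f^2\le40\,n^2x^{-1}\mathcal D_1+2n^2\operatorname{var}_\mu f,
$$
and (3.2) follows from Lemma 2.2. ∎

### 3.2 Even subgraphs of a fixed graph

Fix $\Gamma\subseteq E$ and a maximal spanning forest $\mathcal T$ of $\Gamma$. For $s\subseteq\Gamma\setminus\mathcal T$, let $\phi_s(A)=(-1)^{|A\cap s|}$. By the bijection in Section 1.2, these functions form an orthogonal basis on each nonempty $\mathcal C_{uv}(\Gamma)$. Each has squared norm $N=2^{|\Gamma\setminus\mathcal T|}$ with respect to counting measure.

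For a function $g$ on $\mathcal C_0(\Gamma)$ and a component $K$ of $\Gamma$, set
$$
\hat g_s=N^{-1/2}\sum_{A\in\mathcal C_0(\Gamma)}\phi_s(A)g(A),\qquad \mathcal V_K(g)=\sum_{s\text{ has an edge in }K}\hat g_s^{\,2}.
$$
Let $R(K)$ be the maximum of $d(\gamma)$ over the geodesics of $\Gamma$ in $K$.

The next lemma says that a worm with its tail fixed anywhere in $K$ controls all the cycles of $K$ at once. Its proof uses the standard decomposition of a covering graph into signed graphs, as in [2].

**Lemma 3.3.** *Let $r\in K$, and let $g$ be a function on $\bigcup_{z\in K}\mathcal C_{rz}(\Gamma)$. Then*
$$
\mathcal V_K(g)\le2R(K)\sum_{z\in K}\ \sum_{A\in\mathcal C_{rz}(\Gamma)}\eta_g(A,z).
$$

*Proof.* For $z\in K$, put $\hat g_s(z)=N^{-1/2}\sum_{A\in\mathcal C_{rz}(\Gamma)}\phi_s(A)g(A)$, so that $\hat g_s(r)=\hat g_s$. Let
$$
q_s=\sum_{e=yz}\ell_e^{-1}\big(\hat g_s(y)-\phi_s(e)\hat g_s(z)\big)^2,
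$$
where the sum runs over the edges of $\Gamma$ in $K$. For such an edge, $A\mapsto A\triangle e$ pairs $\mathcal C_{ry}(\Gamma)$ with $\mathcal C_{rz}(\Gamma)$, and exactly one member of each pair contains $e$. Parseval's identity therefore gives
$$
\sum_{z\in K}\sum_{A\in\mathcal C_{rz}(\Gamma)}\eta_g(A,z)=\sum_{e=yz}\ell_e^{-1}\sum_{A\in\mathcal C_{ry}(\Gamma)}(\nabla_eg(A))^2=\sum_sq_s .
$$
It suffices to show that $\hat g_s^{\,2}\le2R(K)\,q_s$ whenever $s$ has an edge in $K$.

The cycle that such an edge forms with $\mathcal T$ has $\phi_s=-1$. Now take a breadth-first search tree of $K$ in $\Gamma$, rooted at $r$. Its fundamental cycles generate all even subgraphs of $\Gamma$ in $K$. So one of them, say the one formed by the edge $yz$, also has $\phi_s=-1$.

Consider the closed walk $r=v_0,v_1,\dots,v_k=r$ that follows the tree to $y$, crosses $yz$, and follows the tree back to $r$. Denote its edges by $e_1,\dots,e_k$. Then $\prod_j\phi_s(e_j)=-1$, and no edge is used more than twice. The two tree paths are geodesics, so $\sum_j\ell_{e_j}\le4R(K)$.

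The numbers $a_j=\phi_s(e_1)\cdots\phi_s(e_j)\,\hat g_s(v_j)$ satisfy $a_0=\hat g_s$ and $a_k=-\hat g_s$. Hence
$$
4\hat g_s^{\,2}\le\Big(\sum_j\ell_{e_j}\Big)\sum_j\frac{(a_j-a_{j-1})^2}{\ell_{e_j}}\le4R(K)\cdot2q_s. \qquad∎
$$

### 3.3 Geodesics in the double current

For a component $K$ of $\Gamma$, let $b(K)$ be the number of edges of $G$ with exactly one end in $K$. Let
$$
I(K)=\max_\gamma\sum_{v\in\gamma}\#\{y\in K:vy\in E\},
$$
the maximum being over the geodesics of $\Gamma$ in $K$. Then $R(K)\le I(K)+b(K)$.

We need $I(K)$ to be of order at most $|K|/x$ on average. The density $x^2$ of $\zeta$ is too small to ensure this. We show instead that the second configuration $B$ supplies enough edges.

**Lemma 3.4.** *Fix $A\subseteq E$ and $r,z\in V$. Let $K$ be the component of $z$ in $\Gamma=A\cup B\cup\zeta$. Then*
$$
\sum_{B\in\mathcal C_{rz}}w(B)\;\mathbb E\,\frac{I(K)}{|K|}\le\frac{36}x .
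$$

*Proof.* Let $\mathbb Q$ be the law of the independent pair $(B,\zeta)$, where $B\in\mathcal C_{rz}$ has probability proportional to $w(B)$. By (2.2), it suffices to show that $\mathbb E_{\mathbb Q}[I(K)\mid K=K_0]\le36k/x$ for each possible value $K_0$, where $k=|K_0|$.

Fix $U\subseteq K_0$. Let $F$ consist of the edges of $G$ with both ends in $K_0$ and at least one end in $U$. Put $h(B)=\mathbb Q(K=K_0\mid B)$. Adding edges inside a component does not change its vertex set, so $h(B\cup Y)\ge h(B)$ for every even $Y\subseteq F\setminus B$.

A given $B'\in\mathcal C_{rz}$ has at most $2^{|B'\cap F|}$ representations as a disjoint union $B\cup Y$ with $Y\subseteq F$. Consequently,
$$
\mathbb Q(K=K_0)=\sum_{B'}\mathbb Q(B')h(B')\ \ge\sum_{B:\ |B\cap F|\le3k}\mathbb Q(B)h(B)\,2^{-3k}\sum_{\substack{Y\subseteq F\setminus B\\ \partial Y=\emptyset}}(x/2)^{|Y|}.
$$
By (2.1), the inner sum is at least $2^{-k}(1+x/2)^{|F|-3k}$. Since $e^{x/3}\le1+x/2\le3/2$, we obtain
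$$
\mathbb Q\big(|B\cap F|\le3k\ \big|\ K=K_0\big)\le54^k\,e^{-x|F|/3}.
$$

Suppose that $K=K_0$ and $I(K)\ge t$. Take $U$ to be the vertex set of a geodesic attaining $I(K)$. Then $|F|\ge t/2$, while $|B\cap F|\le3k$ by (1.1). A union bound over the $2^k$ choices of $U$ gives
$$
\mathbb Q\big(I(K)\ge t\mid K=K_0\big)\le\min\{1,\ 108^k\,e^{-xt/6}\}.
$$
Integrating over $t\ge0$ yields $6(k\log108+1)/x\le36k/x$. ∎

### 3.4 Variance on the even subgraphs

*Proof of Lemma 3.2.* Write the variance in terms of two independent samples and apply (2.4):
$$
\operatorname{var}_\mu f=\frac12\sum_\Gamma\sum_{H\in\mathcal C_0(\Gamma)}\rho_2(\Gamma,H)\sum_{A\in\mathcal C_0(\Gamma)}(f(A)-f(A\triangle H))^2 .
$$
The innermost sum equals $\sum_s(1-\phi_s(H))^2\hat f_s^{\,2}$, which is at most $4\sum_{s\ne\emptyset}\hat f_s^{\,2}$. Hence
$$
\operatorname{var}_\mu f\le2\sum_\Gamma\rho_2(\Gamma)\sum_K\mathcal V_K(f), \tag{3.6}
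$$
where $K$ runs over the components of $\Gamma$.

Averaging Lemma 3.3 over $r\in K$ gives
$$
\mathcal V_K(f)\le\frac{2R(K)}{|K|}\sum_{r,z\in K}\ \sum_{A\in\mathcal C_{rz}(\Gamma)}\eta_f(A,z). \tag{3.7}
$$
Since $R(K)\le\Delta|K|$, it follows from (3.6), (2.5), (2.2) and Lemma 2.2 that
$$
\operatorname{var}_\mu f\le4\Delta\,\mathcal D_1\le8\Delta\,n\chi\,\mathcal E(f).
$$
For the degree-free bound, we divide the components into two classes.

*Components with $b(K)\le I(K)$.* Here $R(K)\le2I(K)$. By (3.7), (2.5) and Lemma 3.4, their total contribution to $\sum_\Gamma\rho_2(\Gamma)\sum_K\mathcal V_K(f)$ is at most
$$
144\,\mathcal D_1/x. \tag{3.8}
$$

*Components with $b(K)>I(K)$.* Here we place the tail just outside $K$. Let $ry\in E$ with $r\in K$ and $y\notin K$, so that $ry\notin\Gamma$. If $z\in K$ and $A\in\mathcal C_{rz}(\Gamma)$, then $A\cup ry\in\mathcal C_{yz}$. We may therefore define $g(A)=f(A\cup ry)$, and this function satisfies $\eta_g(A,z)\le\eta_f(A\cup ry,z)$.

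We have $\mathcal V_K(f)\le2\mathcal V_K(g)+2\mathcal V_K(f-g)$. Lemma 3.3 and Parseval's identity then give
$$
\mathcal V_K(f)\le4R(K)\sum_{z\in K}\sum_{A\in\mathcal C_{rz}(\Gamma)}\eta_f(A\cup ry,z)+2\sum_{A\in\mathcal C_0(\Gamma)}(\nabla_{ry}f(A))^2 .
$$
A single vertex is a geodesic, so $d(r)\le R(K)\le2b(K)$. Averaging over the $b(K)$ choices of $ry$, we obtain
$$
\mathcal V_K(f)\le\sum_{\substack{ry\in E\\ r\in K,\ y\notin K}}\Bigg[8\sum_{z\in K}\sum_{A\in\mathcal C_{rz}(\Gamma)}\eta_f(A\cup ry,z)+\frac4{d(r)}\sum_{A\in\mathcal C_0(\Gamma)}(\nabla_{ry}f(A))^2\Bigg].
$$

Multiply by $\rho_2(\Gamma)$, and sum over $\Gamma$ and over the components in this class. By (2.5), the second term in the bracket contributes at most $4\mathcal D_0/x$.

In the first term, $A\subseteq\Gamma$ and $y\notin K$, so $y$ is not connected to $z$ in $A$. Let $\mathcal P_{yz}$ be the set of pairs $(r,A)$ such that $ry\in E$, $A\in\mathcal C_{rz}$, and $y$ is not connected to $z$ in $A$. For such a pair $ry\notin A$, because $r$ is connected to $z$ in $A$. Thus $w(A)=w(A\cup ry)/x$. By (2.5) and (2.2), the first term contributes at most
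$$
\frac8x\sum_{y,z}\ \sum_{(r,A)\in\mathcal P_{yz}}w(A\cup ry)\,\eta_f(A\cup ry,z). \tag{3.9}
$$

The map $(r,A)\mapsto A\cup ry$ from $\mathcal P_{yz}$ to $\mathcal C_{yz}$ is injective. Indeed, $A\cup ry$ contains a path from $y$ to $z$. Every such path must use $ry$, and so has $ry$ as its first edge. The image therefore determines $r$, and then $A$. It follows that (3.9) is at most $8\mathcal D_1/x$.

Combining these bounds with (3.6), (3.8) and Lemma 2.2, we conclude that
$$
\operatorname{var}_\mu f\le\frac2x\,(152\,\mathcal D_1+4\,\mathcal D_0)\le\frac{624}x\,n\chi\,\mathcal E(f). \qquad∎
$$

## 4 Proof of the lower bounds

For the relaxation time, we attach a triangle to a large ordered region by a long path. The worm spends most of its time in the ordered region, and so it rarely updates the triangle.

*Proof of Theorem 1.3(1).* There is $\kappa\in(0,1)$ such that, for every even $N_0\ge4$, some connected cubic graph on $N_0$ vertices has second adjacency eigenvalue at most $3-\kappa$. For large $N_0$ this follows from [8]. For the finitely many remaining values, any connected cubic graph will do.

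Let $k=\lceil5/(\kappa x)\rceil$. For $C$ large enough, we have $20k\le C/x\le n$. Choose an even $N_0$ such that $N=kN_0$ lies in $[n/4,n/2]$. In the corresponding cubic graph, replace each vertex by $k$ copies and each edge by a complete bipartite graph. The resulting graph $X$ is $3k$-regular, and its second eigenvalue is at most $(3-\kappa)k$.

Hence every vertex set $S$ of $X$ with $N/3\le|S|\le2N/3$ has at least $\kappa k|S|(N-|S|)/N\ge N/x$ boundary edges. The probability that $\xi$ misses the boundary of some such set is at most $(2/e)^N\le1/2$. Otherwise, $\xi$ has a component in $X$ with at least $N/3$ vertices. By Lemma 2.1, in any graph containing $X$,
$$
\sum_{u,v\in X}\mathbb E_\beta(\sigma_u\sigma_v)\ge N^2/18. \tag{4.1}
$$

Now take a triangle with vertices $a_1,a_2,a_3$ and edge set $\tau$, and attach $k$ leaves to each $a_i$. At least $n/5$ of the $n$ vertices remain. Use them as the interior of a path joining $a_1$ to $X$. This defines $G$, and $\Delta\le3k+1\le C/x$.

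Let $\mathbb E'_\beta$ refer to the graph with the edges of $\tau$ deleted. An even subgraph of $G$ contains either all or none of $\tau$. So for all $u,v$,
$$
w\{A\in\mathcal C_{uv}:\tau\subseteq A\}=\theta\;\mathbb E'_\beta(\sigma_u\sigma_v),\qquad\theta=\frac{x^3}{1+x^3}. \tag{4.2}
$$

Let $f(A)=\mathbf 1(\tau\subseteq A)$. Deleting $\tau$ preserves $\partial A$ and increases the weight, so $\mathbb E_\pi f\le1/2$. Thus (2.6), (4.1) and (4.2) give
$$
n\chi\operatorname{var}_\pi f\ge\theta N^2/36 .
$$

By (2.7), $\psi(A)P(A,A\setminus e)$ is at most the sum of $1/(2d(z))$ over the pairs $(u,z)$ with $A\in\mathcal C_{uz}$ and $z\in e$. Each $a_i$ meets two edges of $\tau$ and has degree at least $k$. Also, two spins separated by $j$ bridges have correlation at most $x^j$. Using (4.2), we find
$$
n\chi\,\mathcal E(f)\le\frac\theta k\sum_{i=1}^3\sum_{u\in V}\mathbb E'_\beta(\sigma_u\sigma_{a_i})\le\frac\theta k\Big(3+3kx+\frac x{1-x}+n\,x^{n/5}\Big).
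$$
Here $kx\le5/\kappa+1$, and $nx^{n/5}\le ne^{-(1-x)n/5}\le2/(1-x)$. The bracket is therefore at most an absolute constant times $1/(1-x)$. Since $k\ge1/x$ and $N\ge n/4$, we obtain
$$
t_{\rm rel}\ge\frac{\operatorname{var}_\pi f}{\mathcal E(f)}\ge c\,(1-x)\,\frac{n^2}{x}. \qquad∎
$$

*Proof of Theorem 1.3(2).* Apply part (1) with $x=Cn/m\le1/2$, noting that $C/x=m/n\le n$. The graph has at most $n\Delta/2\le m$ edges, and its relaxation time is at least $c\,mn/(2C)$. Decreasing $c$ gives the claim. ∎

*Proof of Theorem 1.3(3).* We may enlarge $C$ without affecting part (1), and so assume that $n$ and $m/n$ are large. Let $L=\lfloor n/2\rfloor$. Take a connected graph with $n-L$ vertices and $m-L$ edges. Attach a pendant path with $L$ edges, whose vertices we label $0,\dots,L$. Let $S$ be the set of states contained in this path.

The formulas for $P$ and $\pi$ extend continuously to $x=1$, and we consider that value first. There $\chi=n$ and $Z=2^{m-n+1}$. Each $\mathcal C_{uv}$ contains at most one state of $S$, so (2.6) gives $\pi(S)\le2^{-(m-n+1)}$.

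Start from $\mathbf 0$. With probability at least $8^{-n}/(2n)$, the first steps of the process add, one edge at a time, the segment from $\lfloor L/4\rfloor$ to $\lfloor3L/4\rfloor$. After that, each end moves in each direction with probability $1/8$ per step, for as long as neither end has been displaced by more than $L/5$.

The two ends thus perform a lazy simple random walk, started at the centre of a square with side of order $n$. Such a walk stays in the square for $t$ steps with probability at least $e^{-O(t/n^2)}$. Hence $P^t(\mathbf 0,S)\ge e^{-C'(n+t/n^2)}$ for all $t$, with $C'$ absolute. By the Cauchy–Schwarz inequality,
$$
\Big\|\frac{P^t(\mathbf 0,\cdot)}{\pi}\Big\|_{L^2(\pi)}\ge\frac{P^t(\mathbf 0,S)}{\sqrt{\pi(S)}}\ge2^{(m-n)/2}\,e^{-C'(n+t/n^2)}.
$$
If $C$ is large and $c$ is small, the right side exceeds $2$ for all $t\le c\,mn^2$. Only finitely many times are involved, so the left side also exceeds $2$ when $x<1$ is close enough to $1$. For such $x$ we have $t_2(\mathbf 0,1/2)\ge c\,mn^2$. ∎

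## 5 A randomized approximation scheme for the susceptibility

The usual worm estimator of $\chi$ is the reciprocal of the fraction of time spent in $\mathcal C_0$. In [5] it is shown to have relative error $\epsilon$, with probability $1-\delta$, after $O(\epsilon^{-2}\delta^{-1}\Delta m^2n^4)$ steps.

Inequality (3.3) is centred at $\mathbb E_\mu f$, so it controls this fraction directly, even when $\pi(\mathcal C_0)$ is small. It plays the role of the restricted Poincaré inequalities in [4].

**Corollary 5.1.** *Let $\epsilon,\delta\in(0,1)$, and let $(X_t)$ be a worm process with $X_0\sim\nu_{\mathcal T}$. Set*
$$
t_0=\big\lceil T\big(n\log(2/x)+\log(2/\delta)\big)\big\rceil,\qquad M=\lceil16\,T\epsilon^{-2}\delta^{-1}\rceil,\qquad\hat S=\frac1M\sum_{t=t_0+1}^{t_0+M}\mathbf 1_{\mathcal C_0}(X_t).
$$
*Then $|1/\hat S-\chi|\le\epsilon\chi$ with probability at least $1-\delta$. At fixed temperature, the number of steps is $O(n^3+n^2\epsilon^{-2}\delta^{-1})$ on every graph.*

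*Proof.* Let $g=\chi\mathbf 1_{\mathcal C_0}-1$, which has mean zero under $\pi$. For every $f$, Jensen's inequality and (3.3) give
$$
\langle g,f\rangle_\pi^2=(\mathbb E_\mu f-\mathbb E_\pi f)^2\le T\,\mathcal E(f).
$$
Take $f=\sum_{t\ge0}P^tg$, for which $\mathcal E(f)=\langle g,f\rangle_\pi$. This shows that $\sum_{t\ge0}\langle g,P^tg\rangle_\pi\le T$, and each term is nonnegative because $P$ is lazy.

For the stationary process, $\chi\hat S$ therefore has mean $1$ and variance at most $2T/M$. By Chebyshev's inequality, $|\chi\hat S-1|>\epsilon/2$ has probability at most $\delta/2$. By Theorem 1.2, starting from $\nu_{\mathcal T}$ adds at most $\delta/2$ to this probability. Finally, $|\chi\hat S-1|\le\epsilon/2$ implies $|1/\hat S-\chi|\le\epsilon\chi$. ∎
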